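# Polynomial-Time Supervised Learning of Random Matrix Product States with Growing Bond Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrix product states, the global fidelity loss has a barren plateau while local losses do not. In supervised learning, however, every label is a global quantity. We study an open-boundary target with $n$ sites, fixed physical dimension, bond dimension $D$, and independent complex Gaussian entries. The learner sees random product inputs drawn from a single-site 2-design, such as the Pauli eigenstates, each labelled by its squared overlap with the target. We assume that $n$ and $D$ are at least a fixed power of $\log(nD/\varepsilon)$. We prove that, with high probability, the target can be recovered to fidelity $1-\varepsilon$ in time polynomial in $n$, $D$ and $1/\varepsilon$, even under independent multiplicative label noise. With additive Gaussian noise comparable to the mean label, the number of examples needed is instead $e^{\Theta(n/D)}$, up to polynomial factors. The algorithm runs the replica trick backwards: it extrapolates tiny fractional moments of the global labels to obtain local density matrices.

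---

Tensor networks are among the most widely used tools that machine learning has borrowed from many-body physics. In the supervised models of Refs. [1,2], an input is encoded as a product state. The output is computed from its overlap with a matrix product state (MPS), also called a tensor train. Such a model has few parameters and is quick to evaluate. Whether it can be trained quickly from examples is a separate question.

Much of the rigorous work on this question concerns loss landscapes. Liu, Yu, Duan and Deng [3] proved that at a random MPS the gradient of the fidelity loss is exponentially small in the number $n$ of sites, whereas the gradient of a local loss near its observable is not. Later work treated isometric networks [4] and local minima [5,6]. These results do not bound the training time, and a benign landscape can coexist with targets that are hard for gradient descent [6]. Nor is it clear how a supervised learner could obtain a local loss, since each label involves all $n$ sites.

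Reconstruction is better understood under stronger forms of access: copies of the quantum state [7,8], inputs chosen by the learner [9,10], or measurements with a restricted isometry property [11]. For independent product inputs, the completion guarantee of Ref. [12] needs at least the square root of the number of entries, and the uniform least-squares bounds of Ref. [13] are also exponential in $n$. The closest result in spirit is Cheng's polynomial-time learner for random finite automata [14]. There the hidden state takes polynomially many values, while the hidden state of an MPS is a continuous vector.

Here we show that a Gaussian random MPS can be learned from random product inputs in time polynomial in both its length and its bond dimension, provided that both are at least polylogarithmic in the problem size and the single-site inputs form a 2-design. We know of no earlier algorithm for this problem that is polynomial in both parameters at fixed physical dimension. The algorithm needs no phases and no initial guess. We also determine, up to the constant in the exponent, the exponential cost that appears when labels carry additive noise.

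*Notations and framework.*— Fix the physical dimension $d\ge2$. Let $A_{i,a}$, for $1\le i\le n$ and $1\le a\le d$, be independent $D\times D$ matrices whose entries are independent circular complex Gaussians of variance $1/D$. For unit vectors $x_1,\dots,x_n\in\mathbb C^d$, put $A_i(x)=\sum_a x_{i,a}A_{i,a}$ and
$$f(x)=e_1^\dagger A_1(x)\cdots A_n(x)\,e_1. \tag{1}$$
The target $\psi\in(\mathbb C^d)^{\otimes n}$ is the normalized coefficient vector of this multilinear form.

The inputs $x_i$ are drawn independently from a complex projective 2-design. This means that $x_ix_i^\dagger$ has the same first two moments as for a Haar-random vector. The six Pauli eigenstates are an example for $d=2$. The noiseless label is
$$p(x)=d^n\,|(x_1\otimes\cdots\otimes x_n)^{T}\psi|^2=\frac{|f(x)|^2}{Z},\qquad Z=\mathbb E_x|f(x)|^2, \tag{2}$$
and it has mean one. The learner must output a normalized state $\phi$ with small global loss $\mathcal L_g=1-|\langle\phi|\psi\rangle|^2$, the loss studied in Ref. [3].

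Throughout, $n,D\ge2$, $0<\varepsilon<1/2$ and $N=nD/\varepsilon$. We assume
$$\min(n,D)\ge(\log N)^{C_*}, \tag{3}$$
where $C_*$ is a sufficiently large constant. All constants and exponents depend only on $d$. Success probabilities include the choice of the target. Running time counts arithmetic operations, including real powers and Gaussian sampling.

Global labels and local information are linked by the classical-shadow identity [15]. For a set $I$ of sites, let
$$\Theta_I(x)=\bigotimes_{i\in I}\big((d+1)\bar x_ix_i^T-\mathbb 1\big).$$
The 2-design property gives
$$\mathbb E_x[p(x)\Theta_I(x)]=\operatorname{tr}_{I^c}\psi\psi^\dagger. \tag{4}$$

*The presence of an exponential barrier for additive noise.*— It is tempting to estimate Eq. (4) by a sample mean. The difficulty is that long products of random matrices have logarithmic fluctuations of variance about $n/D$ [16,17]. The mean is therefore carried by rare inputs. Our first theorem shows that no algorithm avoids this difficulty under additive noise.

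**Theorem 1.** *Assume (3). Let the labels be $y=p(x)+\sigma\xi$, with independent standard normal $\xi$ and $0<\sigma\le1$. Any algorithm that attains $\mathcal L_g\le1/2$ with probability at least $1/2$ needs at least $c\sqrt\sigma\,e^{n/(10D)}$ examples. Conversely, $N^{O(1)}e^{2n/D}$ examples and operations suffice to attain $\mathcal L_g\le\varepsilon$ with probability at least $0.9$.*

*Outline of proof.* With high probability, $\mathbb E_x\sqrt p\le Ce^{-n/(10D)}$ and $\mathbb E_xp^2\le Ce^{2n/D}$. The first bound makes a small sample indistinguishable from pure noise. The second controls the sample mean in Eq. (4), and the target can be rebuilt from its local density matrices. The complete proof is in the Supplementary Material. ∎

When $D$ is much smaller than $n/\log N$, all labels in a polynomial-size sample are typically tiny. An efficient learner must extract the target from their relative sizes.

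*The absence of the barrier for exact or multiplicatively noisy labels.*— Our main theorem says that this is possible.

**Theorem 2.** *Assume (3). Let the labels be $y=\eta\,p(x)$, where the factors $\eta>0$ are identically distributed, independent of everything else, and satisfy $\mathbb E\,e^{|\log\eta|/n}\le2$. There is an algorithm that uses $N^{O(1)}$ examples and operations and, with probability at least $1-1/N$, outputs an MPS of bond dimension at most $D$ with $\mathcal L_g\le\varepsilon$.*

The case $\eta=1$ is included. The algorithm is given $d,n,D,\varepsilon$, but not the law of the noise.

*Outline of proof.* For a window $I$ of $O(\log D)$ sites, consider
$$\rho(s)=\frac{\mathbb E_x[p^s\,\Theta_I]}{\mathbb E_x[p^s]}. \tag{5}$$
At $s=1$ this is the reduced density matrix. At inverse-polynomially small $s$ it is easy to estimate, because the weights are nearly constant and the noise cancels in the ratio. Three steps connect these regimes.

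First, for small $s$, the part of the chain farther than $O(\log N)$ sites from $I$ can be replaced by Gaussian boundary vectors. This gives a local model that is also exact at $s=1$.

Second, in the local model the amplitude is a Gaussian variable times a nearly constant scale. The Gaussian factor cancels in Eq. (5), and what remains is very close to a polynomial in $s$. Extrapolating from $t$ small values of $s$ has error $D^{O(1)-t/4}$ and cost $N^{O(t)}$.

Third, the extrapolation error is a computable function of the nearby tensors, with an equally small Lipschitz constant. We fix a constant $t$, reconstruct the tensors coarsely, compute the error they predict, correct for it, and repeat. This iteration contracts. The complete proof is in the Supplementary Material. ∎

The third step is what makes the running time polynomial throughout the range (3). Without it, our bounds would require $t$ of order $\log N/\log D$.

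Several ingredients have precedents. The replica trick [18] passes from integer moments to logarithms, and we go in the opposite direction. Extrapolation inside a zero-free region follows Barvinok [19]. Nonlinear transformations of labels are used in Ref. [20], and the iteration is a form of defect correction [21]. Reconstructing an MPS from local density matrices goes back to Ref. [7].

*Discussion and conclusion.*— For Gaussian targets satisfying (3), the global loss can be made small in polynomial time using only random examples. Local information is present in the global labels, and how costly it is to extract depends on whether the labels have relative or only absolute precision.

The algorithm is not gradient descent, and its exponent is large and unoptimized. We have not treated constant bond dimension, periodic boundaries, or the Haar-unitary ensemble of Ref. [3]. Real and one-hot features are not 2-designs, so they are not covered either. For these features the argument of the first step still applies, since it only needs $\mathbb E\,x_ix_i^\dagger=\mathbb 1/d$, but a substitute for Eq. (4) is required.

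---

# Supplementary Material

## I. Details of proof techniques

### A. Conventions and norms of random products

The positive constants $C,c$ may change from line to line. We choose $C_*$ last, so (3) lets us take $n$ and $D$ as large as needed. A quantity is *negligible* if it is at most $e^{-D^c}$. An event is *overwhelming* if its complement has negligible probability. By (3), a negligible quantity stays negligible after multiplication by $N^{O(1)}$.

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. For an interval $I$, the matrix $A_I(x)$ is the ordered product of the $A_i(x)$ over $I$. The ensemble is invariant under reversing the chain and transposing all matrices, so every statement has a mirror image.

Put $\kappa=10^{-3}$ and $q=\lceil D^\kappa\rceil$. An interval is *short* if it has at most $D^\kappa$ sites. Intervals of $O(\log N)$ sites are short.

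A *flat factor* is a variable $\gamma=\sum_\alpha\lambda_\alpha E_\alpha$, where the $E_\alpha$ are independent standard exponentials and $\lambda$ is a probability vector with $\sum_\alpha\lambda_\alpha^2\le D^{-9/10}$. Bernstein's inequality gives $\|\gamma-1\|_{L^q}\le CqD^{-9/20}$. Hence a product $Y$ of at most $D^\kappa+1$ independent flat factors satisfies
$$\|Y-1\|_{L^q}\le\prod_i\big(1+\|\gamma_i-1\|_{L^q}\big)-1\le D^{-2/5}. \tag{S1}$$
The bound passes to any average of such products. Every such average is therefore within $2D^{-2/5}$ of one, except with probability $2^{-q}$.

For fixed $x$ and a fixed unit vector $v$, the vector $A_i(x)v$ is Gaussian with covariance $\mathbb 1/D$. Thus $\|A_I(x)v\|^2$ is a product of $|I|$ independent flat factors, each the mean of $D$ exponentials.

### B. Conditioning of the target

Define the transfer operators
$$T_i(X)=\mathbb E_x\,A_i(x)XA_i(x)^\dagger=\frac1d\sum_aA_{i,a}XA_{i,a}^\dagger,$$
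and let $T_I$ be their ordered product over $I$. The left and right Gram matrices are given by
$$\Lambda_0=\Gamma_n=e_1e_1^\dagger,\qquad\Lambda_i=T_i^\dagger(\Lambda_{i-1}),\qquad\Gamma_{i-1}=T_i(\Gamma_i).$$
Thus $\operatorname{tr}\Lambda_i\Gamma_i=Z$ for every $i$. A tilde denotes normalization to trace one.

Gaps of random transfer operators were studied in Ref. [22]. We need a version that holds for $d=2$ and at every position.

**Lemma 1.** *There is an integer $\ell=\Theta(\log D)$ such that the following hold with overwhelming probability.*

*(i) For $i\ge\ell$, we have $\tilde\Lambda_i\ge D^{-C}\mathbb 1$ and $\operatorname{tr}\tilde\Lambda_i^2\le D^{-9/10}$. The same holds for $\tilde\Gamma_i$ when $i\le n-\ell$.*

*(ii) For every interval with $\ell\le|I|<2\ell$, we have $\|T_I\|_{\rm op}\le D$. Moreover, the $D^2\times D^2$ second-moment matrix of the entries of $A_I(x)$, taken over $x$, is at least $D^{-C}\mathbb 1$.*

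*Proof. Step 1: centered products.* Let $\iota=\mathbb 1/\sqrt D$, viewed as a unit vector in the space of matrices. Then $\mathbb ET_i=\iota\iota^\dagger$. Put $\Delta_i=T_i-\iota\iota^\dagger$ and $Q=\Delta_1\cdots\Delta_k$, where $k\le D^\kappa$.

Expand $\mathbb E\operatorname{tr}(QQ^\dagger)^q$ by Wick's formula. At site $i$, the $2q$ Gaussian entries are paired with the $2q$ conjugate entries by a permutation $\pi_i\in S_{2q}$. Centering excludes fixed points, so $\pi_i$ has at most $q$ cycles. After summing over physical indices, the site contributes at most $d^{-q}D^{-2q}$.

Each of the $k+1$ bonds contributes $D^{2q-|\pi_i^{-1}\pi_{i+1}|}$, where $|\cdot|$ is the minimal number of transpositions. The trace fixes the boundary permutations $\pi_0$ and $\pi_{k+1}$ to be the two perfect matchings of a $2q$-cycle. Their distance is $2q-2$.

Put $\vartheta=2q^2(k+1)$. There are at most $\vartheta^h$ sequences of total length $h$, since each is specified by $h$ transpositions and their bonds. Therefore
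$$\mathbb E\operatorname{tr}(QQ^\dagger)^q\le d^{-qk}\sum_{h\ge2q-2}\vartheta^hD^{2q-h}\le2D^2\vartheta^{2q}d^{-qk}.$$
By Markov's inequality, with overwhelming probability every short interval satisfies
$$\|\Delta_{i+1}\cdots\Delta_{i+k}\|_{\rm op}\le D^{4\kappa}d^{-k/2}. \tag{S2}$$

*Step 2: approximate rank one.* Label the sites of a short interval $I$ by $1,\dots,k$. Expand each $T_i=\iota\iota^\dagger+\Delta_i$ and group terms by the first and last occurrence of $\iota\iota^\dagger$. This gives
$$T_I=\Delta_1\cdots\Delta_k+\sum_{i\le j}z_{ij}\,u_iv_j^\dagger.$$
Here $u_i=\Delta_1\cdots\Delta_{i-1}\iota$, $v_j^\dagger=\iota^\dagger\Delta_{j+1}\cdots\Delta_k$, and $z_{ij}=\iota^\dagger T_{i+1}\cdots T_{j-1}\iota$. Empty products are the identity.

Each $z_{ij}$ is an average of products covered by (S1), so $|z_{ij}-1|\le2D^{-2/5}$ overwhelmingly. By (S2), both $\sum_i\|u_i\|$ and $\sum_j\|v_j\|$ are at most $4D^{4\kappa}$. Also $\|u_i\|\|v_j\|\le D^{8\kappa}d^{-k/2}$ when $i>j$. Hence $\|T_I\|_{\rm op}\le D^{9\kappa}$ and
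$$\Big\|T_I-\Big(\sum_iu_i\Big)\Big(\sum_jv_j\Big)^\dagger\Big\|_{\rm op}\le CD^{8\kappa}\big(D^{-2/5}+k^2d^{-k/2}\big).$$

For $k\ge\log_2D$, the product $\|\wedge^2T_I\|_{\rm op}$ of the two largest singular values is thus at most $D^{-1/3}$. This quantity is submultiplicative. It is therefore at most $D^{-K_0/3}$ whenever $I$ is short and $|I|\ge K_0\lceil\log_2D\rceil$.

Put $z=\iota^\dagger T_I\iota\in[1/2,2]$, $\Gamma^I=T_I(\mathbb 1)$ and $\Lambda^I=T_I^\dagger(\mathbb 1)$. Both matrices have trace $zD$. For unit vectors $u,v$, the minor $z\,u^\dagger T_Iv-(u^\dagger T_I\iota)(\iota^\dagger T_Iv)$ is bounded by $\|\wedge^2T_I\|_{\rm op}$. Consequently
$$\Big\|T_I(X)-\frac{\operatorname{tr}(\Lambda^IX)}{zD}\,\Gamma^I\Big\|\le2D^{-K_0/3}\|X\|. \tag{S3}$$

*Step 3: smallest eigenvalues.* We use two standard facts about Gaussian matrices with entry variance $1/D$ [23]. Each fails with probability at most $e^{-cD}$. A $D\times D$ matrix has operator norm at most 3. A matrix with longer side at least $D$ and aspect ratio at most $0.9$ has least singular value at least $c$.

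Suppose that $X\ge0$ is independent of site $i$ and has $r$ eigenvalues at least $\lambda$. Keeping two physical indices gives $T_i(X)\ge(\lambda/d)GG^\dagger$, where $G$ is a Gaussian $D\times2r$ matrix.

Put $r'=\min(D,\lceil3r/2\rceil)$. If $r'\le0.9D$, retain $r'$ columns of $G$. Otherwise retain $r'$ rows, noting that $2r\ge1.3r'$. In both cases $T_i(X)$ overwhelmingly has $r'$ eigenvalues at least $c\lambda$. Its trace is at most $9\operatorname{tr}X$.

Start from $r=1$ and $\lambda=\operatorname{tr}X/D$, and apply this to the last $\lceil\log_{3/2}D\rceil$ maps that act. We obtain an integer constant $C_0$ such that, overwhelmingly,
$$T_I(X_0)\ge D^{-C_0}\operatorname{tr}T_I(X_0)\;\mathbb 1 \tag{S4}$$
for $X_0\in\{\mathbb 1,e_1e_1^\dagger\}$ and all intervals with $|I|\ge2\lceil\log_2D\rceil$. The same holds for $T_I^\dagger$.

*Step 4: conclusion.* Take $K_0=6C_0+12$ and $\ell=K_0\lceil\log_2D\rceil$. The lower bounds in (i) follow from (S4).

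Next, $\tilde\Gamma_i$ is proportional to $T_I(\tilde\Gamma_{i+\ell})$, where $I$ consists of the next $\ell$ sites. By (S4), the main term in (S3) has trace at least $D^{-C_0}$. So $\tilde\Gamma_i$ is within $1/D$ of $\Gamma^I/(zD)$, whose norm is at most $2D^{9\kappa-1/2}$. This and its mirror image prove (i).

The second-moment matrix in (ii) is a rearrangement of the entries of $T_I$. By (S3), it is within $2D^{1-K_0/3}$ of $\Gamma^I\otimes(\Lambda^I)^T/(zD)$. By (S4), that matrix is at least $\frac12D^{1-2C_0}\mathbb 1$. This proves (ii). ∎

### C. Reconstruction from local density matrices

Divide the chain into blocks $I_1,\dots,I_J$ with lengths in $[\ell,2\ell)$. Their Hilbert spaces $\mathcal H_j$ have dimension at most $D^C$. Let $\sigma_j$ be the reduced density matrix of $\psi$ on block $j$, and $\rho_j$ the one on blocks $j,j+1$. Put $D_0=D_J=1$ and $D_j=D$ otherwise.

We use a version of the canonical form of Ref. [24]. For $0<j<J$, let $P_j$ and $Q_j$ be the square roots of the left and right Gram matrices at the bond after block $j$. Let $P_0=e_1^\dagger$ and $Q_J=e_1$. Define
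$$B_j(x)=Z^{-1/2}P_{j-1}A_{I_j}(x)Q_j,\qquad W_j=Z^{1/2}(P_jQ_j)^{-1}.$$
Then $\|W_j^{-1}\|=1$. For $j\le k$,
$$M_{jk}(x):=B_jW_jB_{j+1}\cdots W_{k-1}B_k=Z^{-1/2}P_{j-1}A_{I_j\cup\dots\cup I_k}(x)Q_k, \tag{S5}$$
and $\mathbb E_x\|M_{jk}(x)\|^2=1$.

Identify $B_j$ with the linear map $\mathsf B_j:\mathbb C^{D_{j-1}}\otimes\mathbb C^{D_j}\to\mathcal H_j$ given by
$$B_j(x)_{\alpha\beta}=\sqrt{\dim\mathcal H_j}\,\Big(\bigotimes_{i\in I_j}x_i\Big)^T\mathsf B_j(e_\alpha\otimes e_\beta).$$
Let $\omega_j$ be the vectorization of $W_j$. Then $\psi=(\bigotimes_j\mathsf B_j)(\bigotimes_j\omega_j)$, and
$$\sigma_j=\mathsf B_j\mathsf B_j^\dagger,\qquad\rho_j=(\mathsf B_j\otimes\mathsf B_{j+1})(\mathbb 1\otimes\omega_j\omega_j^\dagger\otimes\mathbb 1)(\mathsf B_j\otimes\mathsf B_{j+1})^\dagger. \tag{S6}$$

Up to conjugation, $\mathsf B_j^\dagger\mathsf B_j$ is the second-moment matrix of the entries of $B_j(x)$. Also $Z\le\|T_{I_j}\|_{\rm op}\|P_{j-1}\|^2\|Q_j\|^2$. Lemma 1 therefore shows that $\mathsf B_j$ is injective, with least singular value at least $D^{-C}$. Since $\operatorname{tr}\rho_j=1$, we also get $\|W_j\|\le D^C$.

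A *chain* is any collection $\theta=(\mathsf B_j,W_j)_j$ of these shapes. The chain just defined is $\theta_*$. A gauge transformation uses unitaries and phases to replace
$$B_j\mapsto U_jB_jU_j',\qquad W_j\mapsto e^{i\varphi_j}U_j'^\dagger W_jU_{j+1}^\dagger.$$
A chain is *$\delta$-close* if, after a gauge transformation, each of its components is within $\delta$ of the corresponding component of $\theta_*$.

**Lemma 2.** *On the event of Lemma 1, there is a constant $b$ with the following properties.*

*(i) There is a polynomial-time procedure $\mathrm{Rec}$ that takes Hermitian matrices with $\max_j\|\hat\rho_j-\rho_j\|\le\delta\le D^{-b}$ and returns a $D^b\delta$-close chain. It fails with probability at most $N^{-3}$.*

*(ii) An $N^{-b}$-close chain can be converted in polynomial time into an MPS of bond dimension at most $D$ with $\mathcal L_g\le\varepsilon$.*

It will matter that the amplification in (i) does not depend on $n$.

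*Proof.* (i) We first describe the procedure on exact input.

1. Compute $\sigma_j$ by a partial trace, and compute $\sigma_j^{\pm1/2}$ on its top $D_{j-1}D_j$ eigenvectors. Then $V_j=\sigma_j^{-1/2}\mathsf B_j$ is an isometry. Conjugating $\rho_j$ by $\sigma_j^{-1/2}\otimes\sigma_{j+1}^{-1/2}$ gives a matrix $\Omega_j$ of the form (S6), with $V$ in place of $\mathsf B$.

2. For $j<J$, the map $X\mapsto\operatorname{tr}_{j+1}[(\mathbb 1\otimes X)\Omega_j]$ has range $\mathfrak A_j=V_j(\mathbb 1\otimes\mathbb C^{D\times D})V_j^\dagger$. Its nonzero singular values are $\sqrt{D_{j-1}D_{j+1}}$ times products of two singular values of $W_j$, so they are at least one. Compute the orthogonal projection onto $\mathfrak A_j$.

3. Split this algebra with a random element, as in Ref. [25]. Projecting a standard Gaussian Hermitian matrix onto $\mathfrak A_j$ gives $V_j(\mathbb 1\otimes G)V_j^\dagger/\sqrt{D_{j-1}}$, where $G$ is a $D\times D$ GUE matrix. The top eigenvalue gap of $G$ has order $D^{-1/6}$ [26]. So with probability at least $1/2$, the top $D_{j-1}$ eigenvalues of the projected matrix are separated from the others by at least $1/D$. Keep the best of $C\log N$ trials. Its top spectral projector is $\Pi=V_j(\mathbb 1\otimes ww^\dagger)V_j^\dagger$ for a unit vector $w$.

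4. Choose an orthonormal basis $v_\alpha$ of the range of $\Pi$. Choose an orthogonal basis $R_\beta$ of $\mathfrak A_j\Pi$ with $\|R_\beta\|^2=D_{j-1}$. The orthogonal projection onto $\mathfrak A_j\Pi$ is the projection onto $\mathfrak A_j$ followed by right multiplication by $\Pi$. Necessarily $v_\alpha=V_j(u_\alpha\otimes w)$ and $R_\beta=V_j(\mathbb 1\otimes u'_\beta w^\dagger)V_j^\dagger$ for orthonormal bases $u,u'$. Define
$$V_j'(e_\alpha\otimes e_\beta)=R_\beta v_\alpha=V_j(u_\alpha\otimes u'_\beta).$$
For $j=J$, take any isometry $V'_J$ onto the support of $\sigma_J$.

5. Output $\mathsf B_j'=\sigma_j^{1/2}V_j'$. Pull $\Omega_j$ back by $V_j'\otimes V_{j+1}'$ and take the normalized trace over the outer legs. The result is $\omega_j'\omega_j'^\dagger$, which determines $W_j'$ up to a phase.

The output is a gauge transform of $\theta_*$.

Now run the procedure on approximate input, taking Hermitian parts where needed and using the known dimensions of all spectral subspaces. Compare with an exact run that uses the same selected Gaussian matrices. Their norms are overwhelmingly at most $D^C$. For small enough $\delta$, the selected trials have exact gap at least $1/(2D)$.

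Each output is obtained in a constant number of stages, on matrices of size and norm at most $D^C$. Every stage is one of the following: a multilinear operation, extraction of a spectral subspace across a gap at least $D^{-C}$, a square root or inverse square root on that subspace, or a choice of orthonormal basis.

The first three are locally $D^C$-Lipschitz by standard perturbation theory [27]. For the last, if two projectors are $\delta'$ apart, every orthonormal basis of one range is within $C\delta'$ of some orthonormal basis of the other. We let the exact run use that basis. This proves (i).

(ii) Absorb $W_j$ into the right leg of $\mathsf B_j$, obtaining injective maps $\mathsf K_j$ with least singular value at least $D^{-C}$. For a $\delta$-close chain, after the gauge transformation, the corresponding maps can be written as $(\mathbb 1+E_j)\mathsf K_j$ with $\|E_j\|_{\rm op}\le D^C\delta$. Up to a phase, its state is
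$$\hat\psi=\bigotimes_j(\mathbb 1+E_j)\,\psi,\qquad\|\hat\psi-\psi\|\le(1+D^C\delta)^n-1.$$
This is an MPS with bond dimensions at most $D^C$. Tensor-train rounding to bond dimension $D$ takes polynomial time and has error at most $\sqrt n$ times the best possible [28], hence at most $\sqrt n\,\|\hat\psi-\psi\|$. Normalizing proves (ii) for large $b$. ∎

## II. Proof of Theorem 1

### A. Moments of the labels

We first bound $Z$ from below. Condition on the sites before $i$, and let $\lambda$ be the spectrum of $\tilde\Lambda_{i-1}$. The ratio $g_i=\operatorname{tr}\Lambda_i/\operatorname{tr}\Lambda_{i-1}$ equals $\sum_\alpha\lambda_\alpha\gamma_\alpha$, where the $\gamma_\alpha$ are independent means of $dD$ exponentials. Thus $\mathbb Eg_i=1$, and Jensen's inequality gives $\|g_i^{-1}\|_{L^2}\le C$. It follows that
$$\mathbb Eg_i^{-1}=1+\mathbb E\frac{(g_i-1)^2}{g_i}\le1+C\|g_i-1\|_{L^4}^2\le1+\frac CD\operatorname{tr}\tilde\Lambda_{i-1}^2.$$
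The last ratio $DZ/\operatorname{tr}\Lambda_{n-1}$ has the same form with means of $d$ exponentials. Its inverse has mean at most $d/(d-1)\le2$.

Multiply these conditional bounds, discarding the outcome as soon as the bound on $\operatorname{tr}\tilde\Lambda_i^2$ in Lemma 1 fails. On the remaining overwhelming event, the expectation of $1/(DZ)$ is at most $2\exp(C\ell/D+CnD^{-19/10})$.

For fixed $x$, the variable $D|f(x)|^2$ is one standard exponential times $n-1$ independent means of $D$ exponentials. The square root of such a mean has expectation $1-1/(8D)+O(D^{-2})$. Hence
$$\mathbb E\,D^2|f|^4\le2e^{n/D},\qquad\mathbb E\sqrt D\,|f|\le Ce^{-n/(9D)}.$$
Three applications of Markov's inequality show that, with probability at least $0.99$ over the target,
$$\mathbb E_xp^2\le Ce^{2n/D},\qquad\mathbb E_x\sqrt p\le Ce^{-n/(10D)}. \tag{S7}$$

### B. The two bounds

For a target satisfying (S7), the total variation distance between $(x,p(x)+\sigma\xi)$ and $(x,\sigma\xi)$ is at most
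$$\mathbb E_x\min(1,p/\sigma)\le C\sigma^{-1/2}e^{-n/(10D)}.$$
With fewer than $c\sqrt\sigma\,e^{n/(10D)}$ examples, the whole sample is therefore within distance $0.01$ of a sample independent of the target.

The law of $\psi$ is invariant under single-site unitaries, so $\mathbb E\psi\psi^\dagger=d^{-n}\mathbb 1$. An independent guess has fidelity at least $1/2$ with probability at most $2d^{-n}$. The success probability is thus at most $0.02+2d^{-n}<1/2$.

For the converse, write $\Theta_j=\Theta_{I_j\cup I_{j+1}}$, so that $\|\Theta_j\|\le D^C$. By Eq. (4) and (S7), $y\Theta_j$ has mean $\rho_j$ and second moment at most $D^Ce^{2n/D}$. Chebyshev's inequality and Lemma 2 finish the proof. ∎

## III. Proof of Theorem 2

### A. Fractional moments and the local model

Two constants, $t$ and $C_1$, will be fixed in Section III D. Exponents written as $D^C$ do not depend on them, whereas exponents written as $N^{O(1)}$ may.

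Let $\rho_j(s)$ be the ratio (5) for $\Theta_j$. Take the nodes $s_k=kN^{-5}$ for $1\le k\le t$. Let $w_k$ be the Lagrange weights that evaluate a polynomial of degree less than $t$ at $s=1$ from its values at the nodes. Then $\sum_k|w_k|\le N^{5t}$.

If a positive variable $U$ satisfies $\mathbb Ee^{|\log U|/(CN)}\le2$, the inequality $|U^s-1|\le s|\log U|e^{s|\log U|}$ gives
$$\mathbb E(U^s-1)^2\le N^{-7}\qquad(0\le s\le2s_t). \tag{S8}$$
This applies to the noise $\eta$. It also applies, over the random target, to $\|vA_I(x)\|^2$ and $|vA_I(x)v'|^2$ for any interval $I$, fixed $x$, and fixed unit row $v$ and column $v'$. Indeed, apart from a possible term $-\log D$, their logarithms are sums of at most $n$ variables with uniformly bounded exponential moments. By Jensen's inequality, (S8) passes to averages of such powers.

Put $m=\lceil C_1\log N/\ell\rceil$. The *extended window* of $j$ consists of the blocks from $j_-=\max(1,j-m)$ to $j_+=\min(J,j+1+m)$. It has $O(\log N)$ sites. By (3), it is short and does not reach both ends of the chain.

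Let $l$ be a standard complex Gaussian row in $\mathbb C^D$ if $j_->1$, and let $l=1$ otherwise. Define a column $r$ in the same way at the right end. For any chain $\theta$, let $M=M_{j_-j_+}(x)$ be the product of its components as in (S5), and set
$$\rho_j(s;\theta)=\frac{\mathbb E_{x,l,r}[\,|lMr|^{2s}\Theta_j\,]}{\mathbb E_{x,l,r}|lMr|^{2s}},\qquad\mathcal R_j(\theta)=\rho_j(1;\theta)-\sum_kw_k\,\rho_j(s_k;\theta).$$
Both are gauge invariant. For $\theta_*$, the quantity $\mathbb E_{l,r}|lMr|^2=\|M\|^2$ is the conditional mean of $p$ given the inputs in the extended window. Equation (4) therefore gives the exact identity
$$\rho_j(1;\theta_*)=\rho_j. \tag{S9}$$

### B. The distant environment is forgotten

**Lemma 3.** *For any constants $t$ and $K$, if $C_1$ is large enough, then with probability at least $1-N^{-3}$ over the target,*
$$\|\rho_j(s_k)-\rho_j(s_k;\theta_*)\|\le N^{-K}\quad\text{for all }j,k.$$

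*Proof.* Fix $j$ and a node $s$. Consider vector-valued functions of a row $v\in\mathbb C^D$ that satisfy $G(\lambda v)=|\lambda|^{2s}G(v)$. Write $\langle G\rangle$ for the mean and $\|G\|_2$ for the $L^2$ norm on the unit sphere. For a single site, define
$$(SG)(v)=\mathbb E_x\,G(vA(x)).$$
This is the tilted transfer operator familiar from products of random matrices [29].

*Step 1: one site contracts.* If $G$ is independent of the site and $\langle G\rangle=0$, then for every fixed unit $v$,
$$\mathbb E_A\|(SG)(v)\|^2\le\tfrac12\|G\|_2^2. \tag{S10}$$
To see this, take two independent single-site inputs $x,x'$. The rows $g=vA(x)$ and $g'=vA(x')$ are jointly Gaussian. After multiplying $g'$ by a phase, which does not change $G(g')$, their correlation coefficient is $u=|\langle x,x'\rangle|$.

The function $G$ is even and has Gaussian mean zero, so its Hermite expansion starts in degree two. Mehler's formula gives
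$$\mathbb E_A\langle G(g),G(g')\rangle\le u^2\,\mathbb E\|G(g)\|^2=u^2\,\mathbb E\|g\|^{4s}\,\|G\|_2^2\le u^2\|G\|_2^2.$$
The last inequality uses $2s\le1$. Averaging with $\mathbb Eu^2=1/d$ proves (S10).

*Step 2: reduction to boundary measures.* Let $I$ be the extended window. For probability measures $\nu,\nu'$ on unit rows and columns, put
$$\Phi(\nu,\nu')=\iint\mathbb E_x\big[\,|vA_I(x)v'|^{2s}\,(1,\Theta_j)\,\big]\,d\nu(v)\,d\nu'(v').$$
Both matrices in the lemma are the ratio of the second component of $\Phi$ to the first.

For $\rho_j(s)$, the measure $\nu$ is the law of $L/\|L\|$ reweighted by $\|L\|^{2s}$, where $L$ is the part of the product (1) to the left of $I$. For $\rho_j(s;\theta_*)$, take instead $L=lP_{j_--1}$. The measures $\nu'$ are defined in the same way on the right.

In all cases $\nu$ depends only on the sites to the left of $I$, and $\nu'$ only on those to the right. We exchange one measure at a time. By symmetry it suffices to exchange $\nu$, with either choice of $\nu'$ held fixed.

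*Step 3: iteration.* If $j_-=1$, the two choices of $\nu$ agree. Otherwise $I$ has $k\ge C_1\log N$ sites to the left of block $j$. Let $S_1,\dots,S_k$ be their operators, numbered from right to left. Let $F(v)$ be the contribution of the rest of $I$, integrated against $\nu'$, so that
$$\Phi(\nu,\nu')=\int S_k\cdots S_1F\,d\nu.$$
By (S8), $\mathbb E\|F\|_2^2\le D^C$.

Set $h_0(v)=\|v\|^{2s}$ and $G_0=F-\langle F\rangle h_0$. Define recursively
$$h_i=S_ih_{i-1},\qquad G_i=S_iG_{i-1}-\frac{\langle S_iG_{i-1}\rangle}{\langle h_i\rangle}\,h_i.$$
Then $\langle G_i\rangle=0$, and $G_i$ is independent of the sites not yet used. Also $S_i\cdots S_1F=G_i+\chi_ih_i$ for a constant vector $\chi_i$ that does not depend on $\nu$. In particular,
$$\Phi(\nu,\nu')=\chi_{k-1}\int h_k\,d\nu+\int S_kG_{k-1}\,d\nu. \tag{S11}$$

Let $\mathcal E_i$ be the event that $\|h_{i'}-1\|_2\le1/20$ for all $i'\le i$. On this event $\|h_i/\langle h_i\rangle-1\|_2\le1/19$, so $\|G_i\|_2\le\frac{20}{19}\|S_iG_{i-1}\|_2$. By (S10),
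$$\mathbb E\big[\|G_i\|_2^2\,1_{\mathcal E_i}\big]\le\tfrac23\,\mathbb E\big[\|G_{i-1}\|_2^2\,1_{\mathcal E_{i-1}}\big].$$
Apply (S10) once more, using that $\nu$ is independent of the sites in $I$. The last term of (S11), restricted to $\mathcal E_{k-1}$, has mean square at most $D^C(2/3)^k$.

By (S8) and Chebyshev's inequality, outside probability $N^{-6}$ the event $\mathcal E_{k-1}$ holds and, for both choices of $\nu$, the integral $\int h_k\,d\nu$ and the first component of $\Phi$ lie in $[0.9,1.1]$. By Markov's inequality, outside a further probability $N^{-6}$ both error terms in (S11) are at most $N^3D^C(2/3)^{k/2}$.

Divide (S11) by $\int h_k\,d\nu$. This leaves the ratio of the components unchanged and shows that both normalized vectors are close to $\chi_{k-1}$. Their first components are bounded below, and the ratios have norm at most $D^C$. The ratios therefore differ by at most $N^3D^C(2/3)^{k/2}$. A large $C_1$ and a union bound over windows, nodes and sides finish the proof. ∎

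### C. The extrapolation error is small and varies slowly

**Lemma 4.** *There is a constant $b$, independent of $t$ and $C_1$, such that the following holds with overwhelming probability. For every $j$ and every $\delta$-close chain $\theta$ with $\delta\le D^{-b}$,*
$$\|\mathcal R_j(\theta_*)\|\le D^{b-t/4}+\zeta,\qquad\|\mathcal R_j(\theta)-\mathcal R_j(\theta_*)\|\le D^{b-t/4}\delta+\zeta,$$
*where $\zeta$ is negligible. Given such a chain, $\mathcal R_j(\theta)$ can be estimated in polynomial time to any inverse-polynomial accuracy and failure probability.*

*Proof.* We work on the event of Lemma 1. By symmetry assume $j_->1$. Conditional on $x$ and $r$, the amplitude $lMr$ is Gaussian with variance $\|Mr\|^2$. Integrating over $l$ gives
$$\rho_j(s;\theta)=\frac{\mathbb E_{x,r}[e^{sX_\theta}\Theta_j]}{\mathbb E_{x,r}[e^{sX_\theta}]},\qquad X_\theta=\log\|Mr\|^2. \tag{S12}$$

*Step 1: a good set of inputs.* Let $\mathcal G$ be the set of $(x,r)$ such that
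$$|X_{\theta_*}|\le D^{-1/3},\qquad\|r\|\le D,\qquad\|M_{ik}(x)\|\le2\quad(j_-\le i\le k\le j_+).$$
The products here are those of $\theta_*$, so $\mathcal G$ does not depend on $\theta$. We claim that, for an overwhelming set of targets, its complement has negligible probability.

Let $I$ be the union of blocks $i,\dots,k$. Condition on the sites outside $I$, assuming the bounds on $\operatorname{tr}\tilde\Lambda^2$ and $\operatorname{tr}\tilde\Gamma^2$ of Lemma 1 at its interior ends. Let $r'$ be a standard Gaussian column, or $r'=1$ if $k=J$, and put
$$Y=\frac{D\,\|P_{i-1}A_I(x)Q_kr'\|^2}{\|P_{i-1}\|^2\,\|Q_k\|^2}.$$

For fixed $x$, this is a product of at most $|I|+1$ independent flat factors. One comes from $Q_kr'$ when $k<J$, and one comes from each site. The leftmost factor has weights given by the normalized spectrum of $P_{i-1}^2$.

By (S1), the three quantities $Y$, $\mathbb E_{r'}Y$ and $\mathbb E_{x,r'}Y$ are within $2D^{-2/5}$ of one, except with negligible joint probability. By (S5),
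$$\|M_{ik}r'\|^2=\frac{Y}{\mathbb E_{x,r'}Y},\qquad\|M_{ik}\|^2=\frac{\mathbb E_{r'}Y}{\mathbb E_{x,r'}Y}.$$
Hence $\mathcal G^c$ has negligible probability jointly over the target, $x$ and $r$. Markov's inequality over the target proves the claim.

*Step 2: perturbing the chain.* Apply the gauge transformation that brings $\theta$ near $\theta_*$. Expand the difference of their products $M$ according to which factors are replaced by their errors.

There are at most $D$ factors, and each error has norm at most $D^C\delta$. Each maximal run of unperturbed factors is either a single $W$, or some $M_{ik}$ multiplied by at most two $W$'s. On $\mathcal G$, every such run has norm at most $D^C$. The difference is therefore at most
$$D^C\big((1+D^C\delta)^D-1\big).$$
For large enough $b$, it follows that on $\mathcal G$,
$$|X_\theta-X_{\theta_*}|\le D^C\delta,\qquad|X_\theta|\le2D^{-1/3}. \tag{S13}$$

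*Step 3: interpolation.* Let $H_\theta(s)$ be the ratio (S12) with both expectations restricted to $\mathcal G$. For complex $|s|\le R=D^{1/3}/8$, we have $|sX_\theta|\le1/4$, so the denominator has modulus at least $1/2$. Thus $H_\theta$ is holomorphic on this disc. By (S13), it satisfies there
$$\|H_\theta\|\le D^C,\qquad\|H_\theta-H_{\theta_*}\|\le D^C\delta.$$

For any holomorphic matrix function $H$ on the disc, the integral form of the interpolation remainder and Cauchy's estimate give
$$\Big\|H(1)-\sum_kw_kH(s_k)\Big\|\le\frac1{t!}\sup_{[0,1]}\|H^{(t)}\|\le\frac{\sup_{|s|\le R}\|H\|}{(R-1)^t}.$$
Since $R-1\ge D^{1/4}$, applying this to $H_{\theta_*}$ and to $H_\theta-H_{\theta_*}$ gives the two bounds for the restricted ratios.

*Step 4: removing the restriction.* For all $x$ we have $\|M\|\le D^{C(m+1)}=N^{O(1)}$. For real $s\in[0,1]$, it follows that $e^{sX_\theta}\le1+N^{O(1)}\|r\|^2$. By Cauchy–Schwarz, $\mathcal G^c$ makes a negligible contribution to both expectations in (S12). This stays negligible after multiplication by $\sum_k|w_k|\le N^{5t}$.

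The same bound shows that both integrands in (S12) have variance $N^{O(1)}$, while the denominator is at least $1/2$. Sampling $r$ and using fresh inputs $x$ therefore estimates $\mathcal R_j(\theta)$ as claimed. ∎

### D. The algorithm

Let $b$ be an integer large enough for Lemmas 2 and 4. Choose, in this order,
$$t=12b+4,\qquad\delta_0=N^{-2b-1},\qquad K=5t+2b+2.$$
Then choose $C_1$ by Lemma 3, and finally $C_*$. In particular $\zeta\le\delta_0$.

The algorithm has three steps.

1. From $N^{O(1)}$ examples, compute
$$\hat\rho_j(s_k)=\frac{\sum y^{s_k}\Theta_j(x)}{\sum y^{s_k}},\qquad\rho_j^{(0)}=\sum_kw_k\,\hat\rho_j(s_k).$$
2. For $i=0,1,\dots,\lceil\log_2(1/\delta_0)\rceil$, compute
$$\theta^{(i)}=\mathrm{Rec}(\rho^{(i)}),\qquad\rho_j^{(i+1)}=\rho_j^{(0)}+\hat{\mathcal R}_j(\theta^{(i)}).$$
Here $\hat{\mathcal R}_j$ estimates $\mathcal R_j$ to accuracy $\delta_0$ using fresh randomness.
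3. Convert the last chain into an MPS by Lemma 2(ii).

The empirical ratio in step 1 is unchanged if all labels are multiplied by $Z$, so we may analyse it with $y=\eta|f(x)|^2$. By (S8), outside probability $N^{-5}$ over the target, $\mathbb Ey^{s_k}\ge1/2$ and $\mathbb Ey^{2s_k}\le2$ for all $k$. The factor $\mathbb E\eta^{s_k}$ cancels in the population ratio, which therefore equals $\rho_j(s_k)$.

Chebyshev's inequality now gives $\|\hat\rho_j(s_k)-\rho_j(s_k)\|\le N^{-K}$ for all $j,k$, except with probability $N^{-3}$. Together with Lemma 3 and (S9), this yields
$$\big\|\rho_j^{(0)}-\rho_j+\mathcal R_j(\theta_*)\big\|\le2N^{5t-K}\le\delta_0. \tag{S14}$$

Let $\epsilon_i=\max_j\|\rho_j^{(i)}-\rho_j\|$. By (S14) and Lemma 4,
$$\epsilon_0\le D^{-2b-1}+2\delta_0\le D^{-2b}.$$
Whenever $\epsilon_i\le D^{-2b}$, Lemma 2 makes $\theta^{(i)}$ a $D^b\epsilon_i$-close chain, so Lemma 4 applies to it. That lemma holds simultaneously for all close chains, so the dependence of $\theta^{(i)}$ on the target causes no difficulty. Using (S14) again,
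$$\epsilon_{i+1}\le D^{2b-t/4}\epsilon_i+3\delta_0\le\tfrac12\epsilon_i+3\delta_0.$$

By induction, $\epsilon_i\le D^{-2b}$ throughout, and the last round has $\epsilon_i\le7\delta_0$. The last chain is thus $7D^b\delta_0$-close, and $7D^b\delta_0\le N^{-b}$. Lemma 2(ii) gives an MPS of bond dimension at most $D$ with $\mathcal L_g\le\varepsilon$.

There are $O(\log N)$ rounds, each of cost $N^{O(1)}$. The total failure probability is $O(N^{-3}\log N)\le1/N$. This proves Theorem 2. ∎
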